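# Gradient Divergence in Federated Learning with I.I.D. Data: Tight Bounds for Offloading and for Local Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The device sampling and offloading method of Wang et al. (INFOCOM 2021) relies on a central limit estimate: a device holding $D$ datapoints has statistical gradient error $O(1/\sqrt D)$. However, the gradient is evaluated at a model trained on those same points. We determine the effect of this dependence for i.i.d. data and convex, Lipschitz, smooth per-sample losses, in the worst case over the loss and the dimension. Our first result treats aggregation after every step and an arbitrary deterministic offloading schedule. The estimate then misses a term that measures how much the device's share of the data has changed. Our second result treats an arbitrary aggregation period and fixed datasets of equal size, where local updates create a different missing term. Both results have matching upper and lower bounds, up to universal constants, throughout the horizon on which the standard stability bound is informative. In particular, offloading i.i.d. data can raise the time-averaged divergence from $O(1/\sqrt D)$ to a constant.

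## I. Introduction

In federated learning (FedL), edge devices run gradient descent on their own data and a server periodically averages their models [2]. Convergence bounds for this procedure are commonly expressed through the *gradient divergence* $\delta_i$, the distance between the gradient at device $i$ and the pooled gradient [3]. A network controller that wants to optimize such a bound must know how $\delta_i$ responds to its decisions.

Wang et al. [1] provide this link for device sampling with device-to-device (D2D) offloading. Their Proposition 1 bounds $\delta_i(t)$ by two terms caused by unsampled devices, plus the statistical term

$$\gamma/\sqrt{D_i(t)}, \tag{1}$$

where $D_i(t)$ is the local dataset size and $\gamma$ is a constant. This term enters the objective of their offloading optimizer and is retained in the extended version [4].

The proof of (1) applies the central limit theorem at the current model, although that model depends on the data. We ask when (1) is valid and what must replace it otherwise. We work in the setting most favorable to it, where all datapoints are i.i.d.

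### A. Related Work

Two general tools handle a data-dependent model. Uniform convergence of gradients gives bounds that grow with the dimension [5] or require structure such as a linear predictor [6]. Algorithmic stability is dimension-free. The analysis of gradient steps in [7], the moment bounds in [8], [9], and their extension to gradients in [10] together give

$$\delta_i(t)=O\big(L/\sqrt{D_i(t)}+L\,E(t)\big). \tag{2}$$

Here $L$ is the Lipschitz constant and $E(t)$, defined in (4), equals $\eta\beta t/n$ for $n$ fixed datapoints, step size $\eta$ and smoothness $\beta$. To our knowledge, (2) is the best available dimension-free bound. It compares each device with the population, so it includes overfitting that is common to all devices and cancels in $\delta_i$. Our upper bounds capture this cancellation by exchanging two datapoints between devices. Lemma 1 adapts the covariance argument of [8], [9] to such exchanges.

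Lower bounds for gradient descent in [11]–[13] concern excess risk for nonsmooth losses. From that literature we take the idea of recording the sample in the coordinates of a high-dimensional iterate. Our constructions must also make statistically identical devices overfit by different amounts.

For FedL, [14] studies generalization through stability, and [15] gives sharp optimization bounds with fresh stochastic gradients. Large divergence need not harm training [16]. Accordingly, our results concern the divergence term itself and are not lower bounds on the training loss.

### B. Motivating Toy Example

Suppose the model has one shared coordinate $w_0$ and one coordinate $w_z$ for each possible datapoint $z$. Near the origin, let the loss be

$$f(\mathbf w,z)=\tfrac18(w_0+w_z)^2-\tfrac12w_z .$$

Each gradient step increases $w_z$ by order $\eta/n$ for each of the $n$ points in use. Thus $w_z$ records how long $z$ has been in training, and the derivative in $w_0$ reads this record.

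Now let one device receive new points halfway through training. They have the same distribution as the old points, but their coordinates lag behind. After about $n/\eta$ steps, this device's gradient differs from the others by a constant, however large its dataset is.

### C. Outline and Summary of Contributions

- We define the worst-case divergence for i.i.d. data (Sec. II).
- With aggregation after every step, we determine it up to universal constants for every deterministic offloading schedule with $E(t)\le1$ (Sec. III).
- With fixed datasets of equal size, we determine it at aggregation times for every aggregation period, again when $E(t)\le1$. For a fixed, sufficiently long period, the result extends to all horizons (Sec. IV).
- We show that averaging over time restores the central limit rate for fixed datasets and a fixed period, but does not restore it under offloading (Sec. V).

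## II. System and Learning Model

### A. Device and Data Model

There are $S\ge2$ sampled devices. At step $t\ge1$, device $i$ trains on a dataset of size $D_i(t)\ge1$. Devices keep all the points they receive. The *schedule* $(D_i(t))$ is deterministic and nondecreasing in $t$. All points at sampled devices, whether original or offloaded, are independent draws from one distribution. We write

$$n(t)=\sum_iD_i(t),\qquad \rho_i(t)=D_i(t)/n(t)$$

for the pooled size and the share of device $i$.

### B. Distributed Machine Learning Model

Let $F_{i,t}$ be the average of $f(\cdot,z)$ over the data at device $i$ at step $t$, and let $F_t=\sum_i\rho_i(t)F_{i,t}$. From a common deterministic starting point, the devices perform

$$\mathbf w_i(t)=\mathbf w_i(t-1)-\eta\nabla F_{i,t}(\mathbf w_i(t-1)).$$

Every $\tau$ steps, the local models are replaced by $\mathbf w(t)=\sum_i\rho_i(t)\mathbf w_i(t)$. In all our results, either $\tau=1$ or the datasets are fixed, so these weights coincide with those of [1].

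### C. Definitions and Assumptions

**Assumption 1.** For every $z$, the loss $f(\cdot,z)$ is convex, $L$-Lipschitz and $\beta$-smooth. The step size satisfies $0<\eta\le1/\beta$.

This is the per-sample form of the assumption in [1]. We write $|\cdot|$ for the Euclidean norm.

**Definition 1** (Worst-case gradient divergence). Let

$$\delta_i(t)=\big|\nabla F_{i,t}(\mathbf w(t))-\nabla F_t(\mathbf w(t))\big|,\qquad \delta_i^\star(t)=\sup\big(\mathbb E\,\delta_i(t)^2\big)^{1/2}. \tag{3}$$

The supremum is over all dimensions, data distributions, starting points and losses satisfying Assumption 1.

The quantity $\delta_i(t)$ is exactly the left side of Proposition 1 in [1], because the vector $\zeta$ there is the sampled gradient minus the network-wide gradient.

**Definition 2** (Exposure and normalized period). Let

$$E(t)=\sum_{s=1}^t\frac{\eta\beta}{n(s)},\qquad \kappa=\eta\beta\tau . \tag{4}$$

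Since $\delta_i\le2L$ always, the stability bound (2) is informative only when $E(t)=O(1)$. Below, $c$ and $C$ denote positive universal constants.

## III. Gradient Divergence under D2D Offloading

We first isolate the effect of offloading by taking $\tau=1$. Define

$$\sigma_i(t)=\sqrt{\frac{1-\rho_i(t)}{D_i(t)}},\qquad W_i(t)=\frac{\eta\beta}{D_i(t)}\sum_{s=1}^t\big|\rho_i(s)-\rho_i(t)\big| . \tag{5}$$

**Theorem 1** (Divergence under an arbitrary offloading schedule). *Let $\tau=1$. For every deterministic schedule, device $i$ and time $t$,*

$$L\max\Big\{\sigma_i(t),\ \frac{W_i(t)}{61\max\{1,E(t)\}}\Big\}\le\delta_i^\star(t)\le 2L\sigma_i(t)+4LW_i(t). \tag{6}$$

*In particular, $\delta_i^\star(t)=\Theta\big(L\sigma_i(t)+LW_i(t)\big)$ whenever $E(t)\le1$.*

*Proof.* See Appendices A and B. ∎

The term $W_i(t)$ is the 1-Wasserstein distance between the ages of the points at device $i$ and the ages of all pooled points, with age measured in exposure. It never exceeds $E(t)$.

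If offloading keeps the shares constant, then $W_i=0$, and (1) holds in root mean square with $\gamma=2L$ at every horizon. For a general schedule with $E(t)\le1$, it holds with $\gamma=O(L)$ if and only if

$$\eta\beta\sum_{s\le t}|\rho_i(s)-\rho_i(t)|=O\big(\sqrt{D_i(t)}\big).$$

## IV. Gradient Divergence under Local Updates

We now fix the datasets and allow any aggregation period. All points have the same age and the devices are interchangeable. The model nevertheless depends on which points share a device.

**Theorem 2** (Divergence under an arbitrary aggregation period). *Suppose each device holds $D$ points throughout. After $K$ aggregations, let*

$$E=\frac{K\kappa}{SD},\qquad V=\frac{E}{\sqrt{1+K/S}} .$$

*Then*

$$\delta_i^\star(K\tau)\le CL\Big(\frac1{\sqrt D}+V\sqrt{1+\min\{E,\kappa\}}\Big). \tag{7}$$

*If $E\le1$ or $\kappa\ge200$, then also*

$$\delta_i^\star(K\tau)\ge cL\min\Big\{1,\ \frac1{\sqrt D}+V\Big\}. \tag{8}$$

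*In particular, $\delta_i^\star(K\tau)=\Theta\big(L/\sqrt D+LV\big)$ whenever $E\le1$.*

*Proof.* See Appendices C and D. ∎

For $E\le1$, the stability bound (2) is therefore sharp during the first $S$ aggregations. After that, its second term is too large by a factor of order $\sqrt{K/S}$. When $K\ge S$ and $E\le1$, estimate (1) holds with $\gamma=O(L)$ if and only if $\kappa E=O(1)$. For constant $S$, $\tau$ and $\eta\beta$, this justifies (1) for order $D$ steps, whereas (2) covers only order $\sqrt D$ steps.

For each fixed $\kappa\ge200$, the bounds match at all horizons, up to factors depending on $\kappa$:

$$\delta_i^\star(K\tau)=\Theta_\kappa\Big(L\min\Big\{1,\sqrt{\tfrac1D+\tfrac{K}{SD^2}}\Big\}\Big).$$

Thus local updates alone can produce constant divergence after order $SD^2$ aggregations.

## V. Consequences for the Offloading Objective

The optimizer of [1] is derived from the time average of $\delta_{\mathcal S}(t)=\sum_i\rho_i(t)\delta_i(t)$. The two effects above behave differently under this average.

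**Corollary 1** (Offloading can cause persistent divergence). *Let $\tau=1$ and $\eta=1/\beta$, and let $T\ge D$ be even. There are two sampled devices. Device 1 holds $T$ points throughout. Device 2 holds $D$ points for $t\le T/2$ and $2D$ points afterwards. There is one instance satisfying Assumption 1 on which, with probability at least $1/2$,*

$$\delta_2(t)\ge L/512\quad\text{for all } T/2<t\le T .$$

*Without the transfer, $\delta_2^\star(t)\le2L/\sqrt D$ for all $t$.*

*Proof.* See Appendix B. ∎

With $T=D$, the transfer raises the expected time average of $\delta_{\mathcal S}$ from $O(L/\sqrt D)$ to $\Omega(L)$, although (1) predicts a decrease.

With $T=D^2$, let the sender be the only unsampled device, holding just the $D$ transferred points. The two other terms in Proposition 1 of [1] then have norm at most $L/D$ each. That proposition therefore needs $\gamma=\Omega(L\sqrt D)$ on this instance, so no $\gamma$ depending only on $L,\beta,\eta,\tau$ suffices. Our hard instances have dimension $O(n^2)$, and they do not rule out a dimension-dependent $\gamma$.

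**Theorem 3** (Time-averaged divergence for fixed datasets). *For fixed datasets of arbitrary sizes with total $n$, and for all $\tau$ and $T$,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,\delta_{\mathcal S}(t)\le4L(1+\kappa)^2\sqrt{S/n}. \tag{9}$$

*Proof.* See Appendix E. ∎

For a fixed period, the constant divergence of Sec. IV can thus occur only on a vanishing expected fraction of the steps as $D$ grows. We do not claim that the dependence on $\kappa$ in (9) is optimal.

## VI. Conclusion and Future Work

For i.i.d. data and exposure at most one, we determined the worst-case gradient divergence in two settings: arbitrary deterministic offloading with $\tau=1$, and arbitrary $\tau$ with fixed datasets of equal size. Each needs one explicit term beyond the central limit estimate. The first result suggests that an offloading objective based on divergence should penalize changes in data shares. We have not characterized the combination of ongoing offloading with $\tau>1$, or schedules that adapt to the observed gradients.

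## Appendix A

**Conventions.** Replacing $f(\mathbf w,z)$ by $(\beta/L^2)f(L\mathbf w/\beta,z)$ and $\eta$ by $\eta\beta$, we assume in all appendices that $L=\beta=1$ and $\eta\le1$. For random vectors, put $\langle X,Y\rangle=\mathbb E[X\cdot Y]$ and $\|X\|^2=\langle X,X\rangle$.

A convex 1-smooth function $g$ is co-coercive [17, Thm. 2.1.5]:

$$(\nabla g(x)-\nabla g(y))\cdot(x-y)\ge|\nabla g(x)-\nabla g(y)|^2 . \tag{10}$$

Hence gradient steps are nonexpansive. If two datasets of size $m$ differ in one point, a step increases the distance between the corresponding models by at most $2\eta/m$, as in [7].

A *slot* $u$ is a position in the schedule, with a fixed device and arrival time, holding a datapoint $z_u$. The operator $\mathsf T_{uv}$ evaluates a function of the data after exchanging $z_u$ and $z_v$. Because the data are i.i.d., $\mathsf A_{uv}=(1-\mathsf T_{uv})/2$ is an orthogonal projection.

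**Lemma 1.** *Let $I,J$ be disjoint sets of slots, and let $\pi$ be a distribution on $I\times J$ with uniform marginals. Let $g_m$ be functions of the data with $|g_m|\le1$, and put $X_{uv}=g_u-g_v$. Suppose $\|\mathsf A_{uv}X_{u'v'}\|\le a_{uv}$ whenever $u'\ne u$ and $v'\ne v$. Then*

$$\Big\|\sum\pi_{uv}\mathsf A_{uv}X_{uv}\Big\|^2\le\frac4{|I|}+\frac4{|J|}+\Big(\sum\pi_{uv}a_{uv}\Big)^2 .$$

*Proof.* Expand the square. Two pairs drawn independently from $\pi$ share a slot with probability at most $1/|I|+1/|J|$, and each such inner product is at most 4. For disjoint pairs the projections commute, so

$$\langle\mathsf A_{uv}X_{uv},\mathsf A_{u'v'}X_{u'v'}\rangle=\langle\mathsf A_{u'v'}X_{uv},\mathsf A_{uv}X_{u'v'}\rangle\le a_{u'v'}a_{uv}.\qquad∎$$

Take $I$ to be the slots of device $i$ at time $t$, take $J$ to be all other slots present then, and let $g_m=\nabla f(\mathbf w(t),z_m)$. Then $\delta_i(t)=(1-\rho_i(t))\,|\sum\pi_{uv}X_{uv}|$.

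Put $\Gamma_{uv}=\|\mathbf w(t)-\mathsf T_{uv}\mathbf w(t)\|$. By smoothness, Lemma 1 applies with $a_{uv}=\Gamma_{uv}$. The remaining part of $X_{uv}$ is $(X_{uv}+\mathsf T_{uv}X_{uv})/2$. Grouping its four gradients by datapoint shows that its norm is also at most $\Gamma_{uv}$. Therefore

$$\|\delta_i(t)\|\le2\sigma_i(t)+2(1-\rho_i(t))\sum\pi_{uv}\Gamma_{uv}. \tag{11}$$

**Upper bound in Theorem 1.** For $1\le s\le t$, define

$$\omega_s=\frac\eta{n(s)},\qquad b_s=\frac{D_i(s)}{D_i(t)}-\frac{n(s)}{n(t)},\qquad\text{so that}\quad W_i(t)=\sum_s\omega_s|b_s| . \tag{12}$$

When $\tau=1$, the algorithm is gradient descent on the pooled data. Exchanging $z_u$ and $z_v$ changes the pooled dataset only while exactly one of the two slots is present. Thus $\Gamma_{uv}$ is at most the sum of $2\omega_s$ over those steps.

Choose $\pi$ to be the monotone coupling by arrival time. Under it, exactly one slot is present at step $s$ with probability

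$$\Big|\frac{D_i(s)}{D_i(t)}-\frac{n(s)-D_i(s)}{n(t)-D_i(t)}\Big|=\frac{|b_s|}{1-\rho_i(t)} .$$

Substituting in (11) gives $\|\delta_i(t)\|\le2\sigma_i(t)+4W_i(t)$. ∎

## Appendix B

**Lower bound in Theorem 1.** The scalar loss $f(w,z)=zw$, with $z$ a uniform sign, gives $\|\delta_i(t)\|=\sigma_i(t)$.

For the second term we may assume $E(t)\le1$. Otherwise, we use the construction for the smaller smoothness constant $1/E(t)$, which divides both $E(t)$ and $W_i(t)$ by $E(t)$.

Since $b_t=0$, there is a set $\mathcal I\subseteq\{1,\dots,t-1\}$ on which $b_s$ has constant sign and $\sum_{s\in\mathcal I}\omega_s|b_s|\ge W_i(t)/2$. Consider the compact convex set

$$\Theta=\{\theta\in\mathbb R^t:\ |\theta_t|\le t,\quad 0\le\theta_s-\theta_{s+1}\le\omega_s\ \text{ for } s<t\}.$$

For $\theta\in\Theta$, let $\psi_\theta(x)$ be the length of $(-\infty,x]\cap\bigcup_{s\in\mathcal I}[\theta_{s+1},\theta_s]$. This function is nondecreasing and 1-Lipschitz, takes values in $[0,1]$, and is jointly continuous in $(\theta,x)$. Let $\Psi_\theta$ be a primitive of it. Draw $z$ uniformly from $\{1,\dots,n(t)^2\}$, start at zero, and set

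$$f(\mathbf w,z)=\tfrac14\Psi_\theta(w_0+w_z)-\tfrac12w_z . \tag{13}$$

This loss satisfies Assumption 1.

With probability at least $1/2$ all datapoints are distinct. On this event, $w_0$ follows a deterministic sequence, and all points first used at step $s$ have the same coordinate value $y_s$. This value is zero before step $s$, and for $r\ge s$,

$$y_s(r)=y_s(r-1)+\frac{\omega_r}4\Big(2-\psi_\theta\big(w_0(r-1)+y_s(r-1)\big)\Big).$$

We use this recursion to define $y_s$ even if no point arrives at step $s$.

Just after step $s$, the gap $y_s-y_{s+1}$ lies in $[\omega_s/4,\omega_s/2]$. Each later step $r$ multiplies it by a factor in $[1-\omega_r/4,1]$. Since $\sum_r\omega_r\le1$,

$$\tfrac3{16}\omega_s\le y_s(t)-y_{s+1}(t)\le\tfrac12\omega_s . \tag{14}$$

Also $|w_0(t)+y_t(t)|\le t/4+1/2\le t$. Hence $\theta\mapsto(w_0(t)+y_s(t))_{s\le t}$ is a continuous map from $\Theta$ to itself. By Brouwer's theorem it has a fixed point, which we choose as $\theta$.

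Put $b_0=0$. By summation by parts, coordinate $0$ of $\nabla F_{i,t}-\nabla F_t$ at $\mathbf w(t)$ equals

$$\frac14\sum_{s=1}^t(b_s-b_{s-1})\psi_\theta(\theta_s)=\frac14\sum_{s\in\mathcal I}b_s(\theta_s-\theta_{s+1}). \tag{15}$$

By (14), its absolute value is at least $3W_i(t)/128$. Therefore $\|\delta_i(t)\|\ge3W_i(t)/(128\sqrt2)\ge W_i(t)/61$. ∎

**Proof of Corollary 1.** Here $E(T)\le1$. Use (13) with $n(T)^2$ possible datapoints, and replace $\psi_\theta$ by the identity clipped to $[-1,1]$. Assumption 1 still holds.

Suppose the points are distinct. Each $y_s$ stays in $[0,3/4]$. Every step replaces $-w_0$ by a convex combination of itself and the $y_s$, so $w_0\in[-3/4,0]$ and clipping never occurs. The lower bound in (14) holds as before. For device 2, all $b_s$ are nonpositive. The calculation in (15), now over all $s<t$, gives $\delta_2(t)\ge3W_2(t)/64$ at every $t\le T$. For $t>T/2$,

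$$W_2(t)=\frac{T^2}{4(T+D)(T+2D)}\ge\frac1{24}.$$

This proves the first claim. The second follows from Theorem 1 with $W_2=0$. ∎

## Appendix C

We prove (7). Let $n=SD$. Fix a slot $u$ at device 1 and a slot $v$ at device 2, and write a prime for $\mathsf T_{uv}$. Let $\Gamma_k=\|\mathbf w(k\tau)-\mathbf w'(k\tau)\|$. By (11) and symmetry,

$$\|\delta_i(K\tau)\|\le2/\sqrt D+2\Gamma_K .$$

Nonexpansiveness gives $\Gamma_K\le4E$, which proves (7) for $K\le S$.

Now let $K>S$ and $\alpha=\kappa/D=ES/K$. Then $\alpha^2\le E\alpha\le2V^2$. Since $\delta_i\le2$, we may assume that $D\ge2$ and that $V$ is below a small universal constant. In particular, $\alpha\le1/132$.

**Step 1: Symmetry at one local step.** Let $x_l$ be the model at device $l$ before the step, and let $\Delta_l=x_l-x_l'$. Let $g_m$ be the gradient for slot $m$ at its own device's model, and let $G_l$ be the average gradient at device $l$. Define

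$$d=x_1-x_2,\quad H=G_1-G_2,\quad X=g_u-g_v,\quad \phi=g_u-g_v',\quad Q=\sum_{m\ne u,v}\|g_m-g_m'\|^2 .$$

Split $X=Y+Z$, where $Y=(X-X')/2$ and $Z=(\phi+\phi')/2$.

Permuting slots within a device changes no model. Hence $Q$, $\|Z\|$, $\langle Y,d\rangle$ and $\langle Z,d\rangle$ do not depend on the choice of $(u,v)$. Likewise, the $D-1$ other slots of device 1 contribute equally to $Q$, as do those of device 2.

Lemma 1, applied to these two devices with uniform $\pi$, therefore holds with $a_{uv}^2=Q/(2(D-1))\le Q/D$. So the average of $Y$ over all pairs has norm at most $e:=\sqrt{(8+Q)/D}$. The average of $X$ is $H$. We obtain

$$\|H\|\le\|\phi\|+e,\qquad|\langle Y,d\rangle|\le e\|d\|,\qquad\langle Z,d\rangle=\langle H,d\rangle-\langle Y,d\rangle. \tag{16}$$

**Step 2: Convexity for the exchanged points.** The vector $\phi$ is the difference between the gradients of $f(\cdot,z_u)$ at $x_1$ and at $x_2'$. Moreover, $2(x_1-x_2')=d+d'+\Delta_1+\Delta_2$. Thus (10) and (16) give

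$$\|\phi\|^2-\langle H,d\rangle\le\tfrac12\langle\phi,\Delta_1+\Delta_2\rangle-\langle Y,d\rangle. \tag{17}$$

Let a superscript $+$ denote the value after the local step. Since $d^+=d-\eta H$ and $\|H\|^2\le\frac32\|\phi\|^2+3e^2$,

$$\|d^+\|^2-\|d\|^2\le2\eta\big(\|\phi\|^2-\langle H,d\rangle\big)-\tfrac\eta2\|\phi\|^2+3\eta^2e^2. \tag{18}$$

Define $\Xi=\langle g_u-g_u',\Delta_1\rangle+\langle g_v-g_v',\Delta_2\rangle$. Because $\Delta_l'=-\Delta_l$,

$$\Xi=\langle g_u+g_v,\Delta_1+\Delta_2\rangle+\langle X,\Delta_1-\Delta_2\rangle=\langle\phi,\Delta_1+\Delta_2\rangle+2\langle Y,d\rangle.$$

Combining this with (17) and (18) yields

$$\eta\,\Xi\ge\|d^+\|^2-\|d\|^2-3\eta^2e^2+4\eta\langle Y,d\rangle. \tag{19}$$

**Step 3: One aggregation period.** Let $\Phi=D\sum_l\|\Delta_l\|^2$. Separating the two exchanged slots gives

$$\Big(D\sum_l\|G_l-G_l'\|^2\Big)^{1/2}\le\sqrt Q+\sqrt{8/D}. \tag{20}$$

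The square of the right side is at most $\frac32Q+24/D$. Applying (10) to all other slots, we get

$$\Phi^+\le\Phi-\tfrac\eta2Q+24\eta^2/D-2\eta\,\Xi. \tag{21}$$

With sums running over the period that starts at time $k\tau$, put

$$\bar Q=\eta\sum Q,\qquad B^2=\alpha(8\kappa+\bar Q),\qquad\mathcal J=\eta\sum|\langle Y,d\rangle| .$$

Then $\eta\sum e\le B$ by Cauchy–Schwarz, and $\eta^2\sum e^2\le B^2$ because $\eta\le\kappa$. The period starts with $d=0$ and $\Phi=n\Gamma_k^2$, and aggregation cannot increase $\Phi$. Summing (19) and (21) gives

$$n(\Gamma_{k+1}^2-\Gamma_k^2)\le-\bar Q/2+9B^2+8\mathcal J. \tag{22}$$

We bound $\mathcal J$ in two ways.

**Step 4: The bound involving $E$.** During the period, $\|\Delta_l\|\le\hat\Gamma:=\Gamma_k+2\alpha$. By (16)–(18) and the inequality $2\hat\Gamma\|\phi\|-\|\phi\|^2/2\le2\hat\Gamma^2$,

$$\|d^+\|^2-\|d\|^2\le2\eta\hat\Gamma^2+2\eta e\|d\|+3\eta^2e^2 .$$

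Let $A$ be the maximum of $\|d\|$ in the period. Summing gives $A^2\le2\kappa\hat\Gamma^2+2BA+3B^2$, so $A\le3B+\sqrt{2\kappa}\,\hat\Gamma$. Since $\mathcal J\le BA$, the right side of (22) is at most

$$-\bar Q/2+33B^2+12B\sqrt\kappa\,\hat\Gamma\le\kappa\big(264\alpha+34\sqrt\alpha\,\hat\Gamma+144\alpha\hat\Gamma^2\big).$$

Here we used $33\alpha\le1/4$ and $12\hat\Gamma\sqrt{\kappa\alpha\bar Q}\le\bar Q/4+144\kappa\alpha\hat\Gamma^2$.

Let $\Gamma=\max_{k\le K}\Gamma_k$. Summing over periods from $\Gamma_0=0$ gives

$$\Gamma^2\le CE\big(\alpha+\sqrt\alpha\,\Gamma+\alpha\Gamma^2\big).$$

Since $E\alpha$ is small, this implies $\Gamma^2\le C(1+E)E\alpha$.

**Step 5: The bound involving $\kappa$.** By (20), $\|H-H'\|\le\sqrt{2Q/D}+4/D$. Hence, throughout the period,

$$|\langle Y,d\rangle|=\tfrac12|\langle X,d-d'\rangle|\le\|d-d'\|\le\sqrt{2\alpha\bar Q}+4\alpha .$$

It follows that $8\mathcal J\le\bar Q/4+128\kappa^2\alpha+32\kappa\alpha$. Substituting in (22) and summing gives $\Gamma_K^2\le C(1+\kappa)E\alpha$. Together with Step 4 and $E\alpha\le2V^2$, this proves (7). ∎

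## Appendix D

We prove (8). Let $n=SD$, and let $D_0$ be a sufficiently large universal constant. The linear loss of Appendix B gives $\delta_i^\star\ge1/\sqrt{2D}$. This settles the cases $D<D_0$ and $V\le15/\sqrt D$. If $E\le1$ and $\kappa<200$, the latter case applies because $V^2\le E\kappa/D$. We may therefore assume $\kappa\ge200$, $D\ge D_0$ and $V\ge1/\sqrt D$.

In the construction, each device marks its own points in a temporary vector $\mathbf q$. A scalar $a$, driven by the sampling noise in the device's labels, decides whether these marks are copied to a lasting vector $\mathbf y$. A final coordinate $w_0$ reads $\mathbf y$ near the end of training.

**Step 1: The loss.** Set

$$h=\frac\eta{10},\quad m=\Big\lfloor\frac\tau3\Big\rfloor,\quad\lambda=\frac4{hm},\quad\mu=\frac1{\lambda D},\quad U=\mu\sqrt D,$$

$$b=\min\Big\{\frac1{\sqrt{340(1+K/S)}},\ \frac{400S}{K\mu}\Big\},\qquad y^\star=\frac{bK\mu}{800S}.$$

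Since $m\ge\tau/4$, we have $hm\ge5$, $\lambda\le1$, $h\tau\lambda\le16$ and $K\mu/S\ge E/160$. Consequently,

$$c\min\{1,V\}\le y^\star\le1/2. \tag{23}$$

A datapoint is a pair $(z,\chi)$, with $z$ uniform on $\{1,\dots,n^2\}$ and $\chi$ an independent uniform sign. The model is $(w_0,a,\mathbf q,\mathbf y)$, with $\mathbf q,\mathbf y\in\mathbb R^{n^2}$. Put $\mathbf r=\mathbf q-b\mathbf y-\frac34\mu\mathbf 1$, and define the closed convex set

$$\mathcal K=\{(a,\mathbf q,\mathbf y):\ a+|\mathbf r_+|\le4U\}.$$

Let $\Psi_0$ and $\Psi$ be primitives of the identity clipped to $[-1,1]$ and to $[0,y^\star]$, respectively. Define

$$f^\circ=-q_z-\chi a+\frac\lambda2\big(|\mathbf q|^2+a^2\big)+\frac12\operatorname{dist}^2\big((a,\mathbf q,\mathbf y),\mathcal K\big)+\Psi_0(w_0)+\Psi(y_z-w_0).$$

This function is convex and 5-smooth. We train on $f^\circ/10$, which amounts to step size $h$ on $f^\circ$. Step 6 makes the loss globally Lipschitz.

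Let $T=K\tau$ and $T_1=\lfloor n/h\rfloor$. Start $a,\mathbf q,\mathbf y$ at zero. Start $w_0$ at zero if $T\le T_1$, and at $n/4+h(T-T_1)$ otherwise.

Let $\xi_i$ be the sum of the signs at device $i$, divided by $\sqrt D$. We work on the event that all indices $z$ are distinct and

$$\xi_1\in[7,8],\qquad\xi_2\in[-8,-7],\qquad\sum_{i\ge3}|\xi_i|\le2S. \tag{24}$$

By independence, the central limit theorem and Markov's inequality, this event has probability at least $c$. On it, by symmetry, $q_z$ and $y_z$ are each constant over the indices owned by any one device.

**Step 2: The projection term.** By the optimality conditions for projection onto $\mathcal K$, the gradient of $\frac12\operatorname{dist}^2$ is $(\nu,\mathbf j,-b\mathbf j)$. Here $\nu\ge0$, and $\mathbf j$ is $\nu$ times a subgradient of $|(\cdot)_+|$ at $\hat{\mathbf r}=\mathbf r-(1+b^2)\mathbf j$. Also $a-\nu+|\hat{\mathbf r}_+|\le4U$, with equality if $\nu>0$.

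Such a subgradient is nonnegative, vanishes wherever $\hat r_z<0$, and has norm one if $\hat{\mathbf r}_+\ne0$. Write $R=|\mathbf r_+|$ and $J=|\mathbf j|$, and note that $|\hat{\mathbf r}_+|\ge R-2J$. These facts give:

- (P1) $0\le\mathbf j\le\mathbf r_+$ coordinatewise, and $\nu\le(a+R-4U)_+$.
- (P2) Either $\nu=J$ or $J\ge R/2$.
- (P3) If $a\ge4U$, then $J\ge R/3$.

For (P2) and (P3), distinguish the cases $\hat{\mathbf r}_+=0$ and $\hat{\mathbf r}_+\neq0$.

**Step 3: Invariants.** On device $i$, let $\iota_z$ indicate that the device owns $z$. A local step is

$$\begin{aligned}
q_z^+&=(1-h\lambda)q_z+h\lambda\mu\,\iota_z-hj_z,\\
y_z^+&=y_z+hbj_z-(h/D)\Psi'(y_z-w_0)\,\iota_z,\\
a^+&=(1-h\lambda)a+h\lambda U\xi_i-h\nu .
\end{aligned}$$

By (P1) and induction, $w_0\ge0$, $\mathbf y\ge0$ and $0\le q_z\le\mu$ at all times.

During a period, a device that does not own $z$ at least halves $q_z$. Since $S\ge2$, we have $q_z\le\frac34\mu$ at every aggregation. Therefore $r_z\le0$ on every device other than the owner, and only the owner changes $y_z$. It also follows that $R\le U/4$ and $\nu\le a_+$.

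For an index $z$ at its owner, let $I=h\sum j_z$ over one period. The update of $q_z$ gives $I\le\mu+h\tau\lambda\mu\le17\mu$. Thus every local or global value of $y_z$ is at most $17b\mu(1+K/S)$. By the choice of $b$,

$$by_z\le\mu/20,\qquad y_z\le13600\,S\le n/4. \tag{25}$$

Dropping $-h\nu$ gives a linear upper recursion for $a$. Since $\nu\le a_+$, the negative part of $a$ satisfies $(a^+)_-\le(1-h\lambda)a_-+h\lambda U(\xi_i)_-$. By (24), the averages of $\xi_i$ and $(\xi_i)_-$ over devices are at most 3 and 6, respectively. Hence $-6U\le a\le3U$ at every aggregation.

On device 2 we always have $a\le3U$, so $\nu=0$. Its coordinates $y_z$ therefore remain zero. On device 1 we always have $-6U\le a\le8U$, so $\nu\le5U$.

**Step 4: Device 1 writes in every period.** We claim that $I\ge\mu/200$ on device 1. Suppose not. Then $h\sum J<U/200$ over the period.

From local time $m$ onward, its own coordinates satisfy $q_z\ge(1-e^{-4})\mu-I$. By (25), this gives $R\ge U/6$. Property (P2) and $\nu\le5U$ then give $\nu\le60J$. From local time $2m$ onward, it follows that

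$$a\ge7U-13Ue^{-4}-60U/200\ge4U .$$

By (P3), $J\ge U/18$ in each of the remaining steps, of which there are at least $m$. Thus $h\sum J\ge5U/18$, a contradiction.

Over $K$ periods, these writes add at least $Kb\mu/(200S)=4y^\star$ to the global value of each $y_z$ owned by device 1.

**Step 5: Reading the result.** If $T\le T_1$, then $w_0\le y^\star$ throughout.

If $T>T_1$, then (25) shows that $\Psi'(y_z-w_0)=0$ during the first $T-T_1$ steps, after which $w_0=n/4$. From then on, $w_0$ on every device is bounded above by the iterates of the increasing map $x\mapsto x-h(\Psi_0'(x)-y^\star)$. These iterates fall to at most 1 within $n/(2h)$ steps. Their excess over $y^\star$ then shrinks by the factor $1-h$ per step. Since $y^\star\ge c/\sqrt D$ and $D\ge D_0$, the final value satisfies

$$w_0\le y^\star+e^{-(n/2-1)}\le2y^\star .$$

In both cases, the $\Psi$ term acts for at most $T_1$ steps. It removes at most $T_1hy^\star/n\le y^\star$ from the global value of $y_z$. At time $T$, we therefore have $y_z-w_0\ge y^\star$ for the points of device 1, and $y_z-w_0\le0$ for those of device 2. Comparing the derivatives in $w_0$ gives

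$$\delta_1(T)+\delta_2(T)\ge y^\star/10 .$$

All $\delta_i(T)$ have the same unconditional distribution, so (23) gives (8).

**Step 6: Lipschitz extension.** At every local and global iterate, the updates give $\lambda|a|\le1$ and $\lambda\sum_zq_z\le1$. A step moves $(a,\mathbf q,\mathbf y)$ a fraction $h$ of the way to its projection onto $\mathcal K$, and then by at most $h(2\sqrt2+1/2)\le4h$. Its distance to $\mathcal K$ therefore stays at most 4, and averaging preserves this bound.

Hence $|\nabla f^\circ|\le2\sqrt2+4+2<10$ at all these points. Replace $f^\circ/10$ by

$$f(\mathbf w)=\inf_{\mathbf x}\big\{f^\circ(\mathbf x)/10+|\mathbf w-\mathbf x|\big\}.$$

The conjugate of $f$ is that of $f^\circ/10$ restricted to the unit ball. So $f$ is convex, 1-Lipschitz and 1-smooth, and it has the same gradient wherever $|\nabla f^\circ|\le10$. The run analyzed above is unchanged. ∎

## Appendix E

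We prove Theorem 3 by a standard comparison argument for local gradient methods (see, e.g., [18]), with the centralized trajectory in place of a minimizer.

Let $\mathbf v$ follow gradient descent on the pooled loss $F$ from the common starting point. For families indexed by devices, use the norm $\|x\|^2=\mathbb E\sum_i\rho_i|x_i|^2$. At a given step, let $x_i$ be the local models and $\mathbf w$ their weighted mean. Put

$$r_i=\nabla F_i(x_i)-\nabla F_i(\mathbf v),\qquad e_i=\nabla F_i(\mathbf v)-\nabla F(\mathbf v).$$

Conditional on the pooled multiset, $\mathbf v$ is fixed and each local dataset is a uniform sample without replacement. Hence $\|e\|\le\epsilon:=\sqrt{S/n}$.

Since $\sum_i\rho_ie_i=0$, inequality (10) shows that a local step increases $\|x-\mathbf v\|^2$ by at most

$$\eta\big(-\tfrac12\|r\|^2+2\epsilon\|x-\mathbf w\|+3\epsilon^2\big).$$

This squared distance starts at zero, and aggregation does not increase it.

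Let $\bar r$ be the root mean square of $\|r\|$ over $t=0,\dots,T-1$. At any time, $\|x-\mathbf w\|$ is at most the sum of $\eta(\|r\|+\epsilon)$ over the earlier steps of the current period. Its time average is therefore at most $\kappa(\bar r+\epsilon)$. Summing the one-step bounds gives

$$\tfrac12\bar r^2\le2\epsilon\kappa(\bar r+\epsilon)+3\epsilon^2,\qquad\text{so}\qquad\bar r\le(4\kappa+3)\epsilon .$$

Subtracting the weighted mean is a contraction in this norm, so $\mathbb E\,\delta_{\mathcal S}\le\epsilon+\|r\|+\|x-\mathbf w\|$. The time average of the right side is at most $(1+\kappa)(\bar r+\epsilon)\le4(1+\kappa)^2\epsilon$. ∎
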